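\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\gn}[1]{\|#1\|_{\cG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{The Cost of Differential Privacy for Every Reward Class:\\ Instance-Optimal Query Release in Worst-Case Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
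The log-likelihood of a reward model depends on the preference labels through one linear statistic. We determine how accurately these statistics can be released, simultaneously for all models in an arbitrary bounded class. Let $\fat_\beta$ be the fat-shattering dimension of the symmetric convex hull of the class. With $n$ labels, and up to powers of $\log n$, the optimal error under $\epsilon$-label differential privacy (DP) is
\[
\sup_{\beta>0}\beta\min\Big\{1,\sqrt{\frac{\fat_\beta}{\epsilon^2n}}\Big\}\ \text{ in the local model,}\qquad
\sup_{\beta>0}\beta\min\Big\{1,\frac{\fat_\beta}{\epsilon n}\Big\}\ \text{ in the central model.}
\]
The central result is a general theorem on private query release. For \emph{every} family of linear queries on a universe of size $N$, and \emph{every} number of records $n\ge1/\epsilon$, it gives the optimal \emph{worst-case} error up to powers of $\log(Nn)$. The approximation factor does not depend on the number of queries. The bound is attained with pure DP. With approximate DP it is attained in polynomial time, given an oracle for linear optimization over the class. This settles the worst-case version of the small-database problem of Nikolov, Talwar and Zhang, who solved the version for mean squared error.
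\end{abstract}

\section{Introduction}

A reward model for aligning a language model is trained on human judgments of which of two responses is better. The same judgments are then reused to compare architectures, to tune them and to evaluate the result. Each use can leak information about the people who gave them.

\textbf{Label privacy for linear rewards:} Chowdhury, Zhou and Natarajan \cite{CZN} studied this problem under label DP \cite{GGKMZ}, for the Bradley-Terry-Luce (BTL) model with a linear reward. Apart from factors of the dimension, they found that privacy costs $1/(\epsilon\sqrt n)$ when labelers randomize their own answers and $1/(\epsilon n)$ when there is a trusted curator. Reward models in use are nonlinear, and often have more parameters than there are labels. What replaces the dimension for a general class, and how much does the curator then gain?

\textbf{From reward models to query release:} We ask for one private release of the entire log-likelihood function. After that, any model in the class can be trained or evaluated at no further privacy cost. This amounts to answering one linear query per model. The answers must be accurate in the worst case over the queries, since training will seek out a model whose answer is too optimistic.

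\textbf{The small-database problem:} Finding the best mechanism for a given family of queries is a basic problem in DP \cite{HT}. When $n$ is very large, correlated Gaussian noise is nearly optimal \cite{NTZ,ENU}. For rich families and smaller $n$ it can be far from optimal. Nikolov, Talwar and Zhang \cite{NTZ} gave a nearly optimal mechanism for every family and every $n$ under mean squared error. Worst-case error was left open there and in the subsequent improvement \cite{Nik15}. To our knowledge it has remained open, even without a limit on running time.

\textbf{Our contributions:} Write $\Delta(k)=\sup_\beta\beta\min\{k,\fat_\beta\}$.

\noindent\textbf{(1)} Our main result is that the optimal worst-case error in the central model is $\widetilde\Theta(\Delta(\epsilon n)/(\epsilon n))$ for every class. The lower bound holds for approximate label DP (Theorem~\ref{thm:lower}). The upper bound holds for pure DP and protects entire records drawn from a finite public pool (Theorem~\ref{thm:pure}).\\
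\textbf{(2)} We attain this rate under approximate DP in polynomial time, with an oracle for linear optimization over the class (Theorem~\ref{thm:eff}). The class may be infinite and nonconvex, and $\Delta$ need not be known.\\
\textbf{(3)} For comparison, we determine the rate in the local model (Theorem~\ref{thm:local}). This part uses standard tools.\\
\textbf{(4)} We deduce that central label DP adds a single explicit term to the usual error bound for maximum likelihood reward estimation, for any class (Corollary~\ref{cor:est}).

\paragraph{Related work.}
The net mechanism \cite{BLR} and private multiplicative weights \cite{HR} apply to all query families, but are not optimal for each one. Roth \cite{Roth} related private release to the fat-shattering dimension of the family itself. B{\l}asiok et al.\ \cite{BBNS} related it to packing numbers. In both cases the upper and lower sample complexity bounds differ by powers of the inverse accuracy, so they do not determine the rate in $n$. Later work on private alignment treats general finite policy classes and KL-regularized objectives \cite{ZWWO,Imp,CS}. Appendix~\ref{app:related} gives further references and credits the ideas we use.

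\section{Preliminaries}

A comparison $x=(s,a^0,a^1)\in\cX$ consists of a prompt and two responses. A dataset is $(x_i,y_i)_{i=1}^n$, where $y_i=1$ if $a_i^1$ is preferred and $y_i=-1$ otherwise. A reward function $r$ enters only through $g(x)=r(s,a^1)-r(s,a^0)$. Let $\cG$ be any uniformly bounded class of real functions on $\cX$, not all zero. The BTL model sets $\mathbb P[y\mid x]=1/(1+e^{-yg(x)})$, and its negative log-likelihood is
\begin{equation}\label{eq:loss}
\ell(g)=\frac1n\sum_{i=1}^n\log\Big(2\cosh\frac{g(x_i)}2\Big)-\frac{\ip gh}{2n},\qquad h=\sum_{i=1}^ny_ie_{x_i}.
\end{equation}
Here $e_x$ is the coordinate vector of $x$, so $h$ is a signed histogram with $\|h\|_1\le n$. A mechanism returns answers $\hat a:\cG\to\R$, and its error is
\[
\err=\sup_{g\in\cG}\big|\hat a(g)-\ip gh/n\big|.
\]
For finitely supported $v$, put $\gn v=\sup_{g\in\cG}|\ip gv|$. Our central mechanisms output a vector $W$ and answer $\ip gW/n$, so that $\err=\gn{h-W}/n$.

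\begin{definition}[Central model]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-\emph{DP} if $\mathbb P[\mathcal M(\mathcal D)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal D')\in E]+\delta$ for all events $E$ and all datasets $\mathcal D,\mathcal D'$ differing in one record. It is $(\epsilon,\delta)$-\emph{label DP} if this is required only of datasets differing in one label.
\end{definition}

\begin{definition}[Local model]
A mechanism is \emph{locally $\epsilon$-label DP} if it sees the comparisons, but sees each label only through an independent $(\epsilon,0)$-DP randomizer. The randomizers may depend on the comparisons.
\end{definition}

Let $\mathcal E_{\rm cen}(n,\epsilon,\delta)$ and $\mathcal E_{\rm loc}(n,\epsilon)$ be the infima of $\sup_{\mathcal D}\E[\err]$ over central and local label DP mechanisms.

\begin{definition}[Complexity of a class]\label{def:fat}
A finite set $S\subseteq\cX$ is \emph{$\beta$-shattered} if $\gn v\ge\beta\|v\|_1$ for all $v$ supported on $S$. Let $\fat_\beta$ be the supremum of the sizes of such sets. For real $k\ge1$, let
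\[
\Delta(k)=\sup_{\beta>0}\beta\min\{k,\fat_\beta\}.
\]
\end{definition}

By duality, $S$ is $\beta$-shattered exactly when the closed convex hull of the restrictions of $\cG\cup-\cG$ to $S$ contains $[-\beta,\beta]^S$. Thus $\fat_\beta$ is the fat-shattering dimension of the symmetric convex hull. The function $\Delta$ is nondecreasing, $\Delta(1)=\sup_{g,x}|g(x)|$, and $\Delta(k)\le k\Delta(1)$.

Throughout, $n\ge2$ and $1/n\le\epsilon\le1$. The letters $c,C$ denote positive absolute constants. The symbol $\omega$ denotes independent uniform signs, and $\omega\circ v$ is the coordinatewise product.

\section{Local Model: Error Bounds}\label{sec:local}

\begin{theorem}[Local model]\label{thm:local}
Let $\epsilon^2n\ge1$ and $\Gamma=\sup_{\beta>0}\beta\min\{1,\sqrt{\fat_\beta/(\epsilon^2n)}\}$. Then
\[
c\,\Gamma\le\mathcal E_{\rm loc}(n,\epsilon)\le C\log^{3/2}(n)\,\Gamma.
\]
\end{theorem}

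\textbf{Proof summary.} The upper bound applies debiased randomized response to a net of $\cG$. The lower bound places a counting problem at each point of a shattered set. Details are in Appendix~\ref{app:local}.

\section{Central Model: Lower Bound on Error}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
For $0\le\delta\le\epsilon/6$,
\[
\mathcal E_{\rm cen}(n,\epsilon,\delta)\ge\frac{\Delta(\epsilon n)}{32\,\epsilon n}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, is a reconstruction argument in the style of \cite{DN,Roth,MN}. The next section shows that, up to logarithms, reconstruction is the only obstacle.

\section{Central Model: Upper Bound on Error}\label{sec:upper}

Fix a public \emph{pool} $X\subseteq\cX$ of $N$ comparisons that contains every $x_i$. Our mechanisms are private against any change of $h$ by at most $2$ in $\ell_1$-norm. They therefore hide both a label and the member of the pool that was labeled. For label DP one can always take $X=\{x_1,\dots,x_n\}$, so $N\le n$ even if $\cX$ is infinite.

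We replace $\cX$ by $X$, which cannot increase $\Delta$, and assume $\cG\subset\R^X$ is closed. If $\cG$ vanishes on $X$, we output $0$.

\subsection{Residual Mass}

The net mechanism \cite{BLR} selects a weighted dataset $w$ with $k$ records, using the score $\gn{h-w}$. Private selection loses about $k\log N/\epsilon$ in this score. The lower bound calls for $k$ close to $\epsilon n$, where this loss is of order $n$ and the guarantee is useless.

We instead measure the loss in unexplained records. Define the \emph{residual mass} at tolerance $\tau\ge0$ by
\[
\res_\tau(v)=\min\{\|r\|_1:\ r\in\R^X,\ \gn{v-r}\le\tau\}.
\]
This is the $\ell_1$-distance from $v$ to a closed symmetric convex set. It is convex, even and $1$-Lipschitz in $\ell_1$, and it is nonincreasing in $\tau$. For $a>0$, the definition gives
\begin{gather}
\res_{a\tau}(av)=a\res_\tau(v),\qquad
\res_{\tau+\tau'}(v+v')\le\res_\tau(v)+\res_{\tau'}(v'),\label{eq:sub}\\
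\gn v\le\tau+\Delta(1)\res_\tau(v).\label{eq:end}
\end{gather}
A selection step that leaves residual mass $n/2$ is real progress, because what remains is a problem of half the size.

Random sampling alone would cause an error of the order of the Rademacher complexity, which can be much larger than $\Delta$. The next lemma shows that the excess can also be charged to residual mass.

\begin{lemma}[Residual mass of random signs]\label{lem:key}
There is an absolute constant $C_0\ge1$ such that the following holds for every $\eta\in(0,1)$, integer $s\ge1$ and $\tau\ge C_0\eta^{-3}\Delta(s)$.
\begin{enumerate}
\item[(a)] If $x_1,\dots,x_m\in X$ and $m\le s$, with repetitions allowed, then $\E\res_\tau(\sum_l\omega_le_{x_l})\le\eta s$.
\item[(b)] If $\|v\|_\infty\le a$ and $\|v\|_1\le as$, then $\E\res_{a\tau}(\omega\circ v)\le\eta as$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:key}.

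\subsection{A Mechanism with Pure Privacy}

Let $\mathcal W(R,k)$ consist of the vectors $\frac Rk\sum_{l=1}^kz_l$ with each $z_l\in\{0\}\cup\{\pm e_x:x\in X\}$. Algorithm~\ref{alg:pure} adds one such vector in each phase and halves the residual mass. The ratio $R/k$ stays within a factor of two of a fixed value, so the same increase in tolerance suffices in every phase.

\begin{algorithm}[ht]
\caption{Halving the Residual Mass}\label{alg:pure}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $J=\lceil\log_2n\rceil$, \ $b=\frac{16J}{\epsilon}\log\frac{(2N+1)J}{\alpha}$, \ $\tau=2048\,C_0\,b\,\Delta(\max\{1,n/b\})$.
\STATE \textbf{Initialize:} $W=0$, $R=n$, $\lambda=0$.
\WHILE{$R\ge b$}
\STATE Set $k=\lfloor R/b\rfloor$ and $\lambda\leftarrow\lambda+\tau$.
\STATE Draw $w\in\mathcal W(R,k)$ with probability proportional to $\exp\big(-\frac{\epsilon}{4J}\res_\lambda(h-W-w)\big)$.
\STATE Set $W\leftarrow W+w$ and $R\leftarrow R/2$.
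\ENDWHILE
\STATE Output $W$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Pure privacy]\label{thm:pure}
Let $\alpha\in(0,1)$. Algorithm~\ref{alg:pure} is $(\epsilon,0)$-DP. For every $h$ with $\|h\|_1\le n$, with probability at least $1-\alpha$,
\[
\err\le C\log^2(n)\log\Big(\frac{Nn}\alpha\Big)\cdot\frac{\Delta(\epsilon n)}{\epsilon n}.
\]
\end{theorem}

\begin{corollary}[Cost of central label privacy]\label{cor:main}
For every bounded class on any domain, and every $0\le\delta\le\epsilon/6$,
\[
\frac1{32}\cdot\frac{\Delta(\epsilon n)}{\epsilon n}\le\mathcal E_{\rm cen}(n,\epsilon,\delta)\le C\log^3(n)\cdot\frac{\Delta(\epsilon n)}{\epsilon n}.
\]
If $|\cX|=N$, the same bounds hold for DP of entire records, with $\log^2(n)\log(Nn)$ in place of $\log^3n$.
\end{corollary}

Both results are proved in Appendix~\ref{app:pure}.

\begin{remark}[Classical query release]\label{rem:classical}
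In the setting of \cite{NTZ}, $h$ is the histogram of at most $n$ unlabeled records, and neighbors differ by adding or removing a record. Our upper bounds apply unchanged. Theorem~\ref{thm:lower} holds with $64$ in place of $32$ (Appendix~\ref{app:lower}). Every seminorm on $\R^X$ has the form $\gn\cdot$. The results therefore also give the optimal error for privately summing $n$ vectors from a public list of $N$ vectors in any normed space.
\end{remark}

\textbf{Comparison with Lower Bound.} For privacy of entire records, the upper bound must lose some power of $\log N$. The $p$ coordinate functions on $\{\pm1\}^p$ have $\Delta(k)=O(\sqrt{k\log 2p})$. Yet small constant error requires $n=\widetilde\Omega(\sqrt p)$ when $\epsilon=1$ and $\delta=o(1/n)$ \cite{BUV}.

\subsection{Efficient Computation via Averaged Objective Perturbation}

Algorithm~\ref{alg:pure} searches exponentially many candidates. We now assume only an \emph{optimization oracle}, which takes $v\in\R^X$ and returns the values on $X$ of a maximizer of $\ip gv$ over $\cG$. For an explicit list of queries, the oracle is a scan of the list. Running times count exact real arithmetic, Gaussian draws and oracle calls. After $2N$ calls we can rescale so that $\Delta(1)=1$.

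Residual mass is not smooth, so the usual privacy analysis of objective perturbation \cite{KST,CZN} does not apply. However, the \emph{mean} of the perturbed optimizer is always stable.

\begin{lemma}[Averaged perturbation]\label{lem:avg}
Let $V\subset\R^U$ be nonempty, compact and convex. Let $F,F'$ be continuous convex functions on $V$. For $\gamma>0$ and $\xi\sim\mathcal N(0,I_U)$, define
\[
M_F(\xi)=\max_{u\in V}\{\gamma\ip\xi u-F(u)\},\qquad\bar u_F=\gamma^{-1}\E[\xi M_F(\xi)].
\]
Then $\bar u_F\in V$, and
\[
F(\bar u_F)\le\min_VF+\gamma\,\E\max_{u\in V}\ip\xi u,\qquad\|\bar u_F-\bar u_{F'}\|_2\le\gamma^{-1}\sup_V|F-F'|.
\]
\end{lemma}

Algorithm~\ref{alg:eff} uses this lemma to find stable weights, on an active set $U\subseteq X$, that explain the remaining data. Large weights survive Gaussian noise and are added to $W$. The algorithm then deletes a random half of $U$. By Lemma~\ref{lem:key}(b), doubling the surviving small weights nearly compensates for the deleted ones. Once $U$ is empty, the residual mass has been halved.

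The parameters are
\begin{gather*}
\Lambda=\Big\lceil\log_2\frac{8Nn}\alpha\Big\rceil,\qquad\rho=\frac{\epsilon^2}{16\log(2/\delta)},\qquad\eta=\frac1{8\Lambda},\qquad\gamma=\frac\eta{3\sqrt\Lambda},\\
\nu=\frac8\gamma\sqrt{\frac{\Lambda^3}\rho},\qquad b=4\sqrt\Lambda\,\nu,\qquad m=\lceil8N^2n^2e^{4\Lambda}\rceil.
\end{gather*}

\begin{algorithm}[ht]
\caption{Halving the Pool}\label{alg:eff}
\begin{algorithmic}[1]
\FOR{each guess $D\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$}
\STATE Set $\tau=16C_0\eta^{-3}bD$, \ $W=0$, \ $R=n$, \ $\lambda=\tau$.
\WHILE{$R\ge32\Lambda b/\eta^2$}
\STATE Set $U=X$.
\FOR{$t=0,\dots,\Lambda-1$}
\STATE Let $V=\{u\in\R^U:\|u\|_1\le(1+t\eta)R\}$ and $F(u)=\res_\lambda(h-W-u)$.
\STATE Draw a matrix $\Xi$ with independent columns $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_U)$.
\STATE Compute numbers $M_l$ with $|M_l-M_F(\xi_l)|\le1$.
\STATE Let $\hat u=\frac1{\gamma m}\sum_l\xi_lM_l$ if $\|\Xi\|_{\rm op}\le2\sqrt m$, and $\hat u=0$ otherwise.
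\STATE Draw $\tilde u\sim\mathcal N(\hat u,\nu^2I_U)$ and put $w_x=\sign(\tilde u_x)(|\tilde u_x|-b)_+$ for $x\in U$.
\STATE Set $W\leftarrow W+w$ and $\lambda\leftarrow\lambda+\tau$.
\STATE Delete each element of $U$ independently with probability $1/2$.
\ENDFOR
\STATE Set $R\leftarrow R/2$.
\ENDWHILE
\STATE Store $W_D=W$ and draw $E_D\sim\mathcal N(\gn{h-W_D},\nu^2)$.
\ENDFOR
\STATE Output the $W_D$ with the smallest $E_D$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial time]\label{thm:eff}
Let $\alpha,\delta\in(0,1)$. Algorithm~\ref{alg:eff} is $(\epsilon,\delta)$-DP and runs in expected time $\mathrm{poly}(N,n,1/\alpha,\log(2/\delta))$ with an optimization oracle. For every $h$ with $\|h\|_1\le n$, with probability at least $1-\alpha$,
\[
\err\le C\Lambda^9\sqrt{\log(2/\delta)}\cdot\frac{\Delta(\epsilon n)}{\epsilon n}.
\]
\end{theorem}

Lemma~\ref{lem:avg} and Theorem~\ref{thm:eff} are proved in Appendix~\ref{app:eff}.

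\subsection{Applications and Extensions}

For integer $k$, Definition~\ref{def:fat} shows that $\Delta(k)$ is at most the hereditary discrepancy on $k$ points:
\begin{equation}\label{eq:disc}
\Delta(k)\le\max_{|S|\le k}\ \min_{v\in\{\pm1\}^S}\gn v\le\max_{|S|\le k}\E\gn{\omega\circ\mathbf 1_S}.
\end{equation}

\paragraph{Linear rewards.} Suppose $g(x)=\ip\theta{\phi(x)}$, with $\theta$ and $\phi(x)$ in the unit ball of $\R^d$. Then $\fat_\beta\le\min\{d,\beta^{-2}\}$. The central error is $\widetilde O(\min\{\sqrt d/(\epsilon n),1/\sqrt{\epsilon n}\})$, even under pure DP.

\paragraph{Large nonlinear classes.} Suppose the Rademacher complexity on any $k$ points is at most $A/\sqrt k$, as in norm-based bounds for neural networks. By \eqref{eq:disc}, the central error is $\widetilde O(A/\sqrt{\epsilon n})$, whatever the number of parameters. The standard analysis of the net mechanism gives only $\widetilde O((A^2/(\epsilon n))^{1/3})$ for a class bounded by one.

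\paragraph{Boolean classes.} A class of fixed VC dimension $p\ge2$ has discrepancy $O(k^{1/2-1/(2p)})$ on $k$ points \cite{Mat}. Its central error is therefore $\widetilde O((\epsilon n)^{-1/2-1/(2p)})$. For fixed $\epsilon$ and $N\le\mathrm{poly}(n)$, this is of lower order than the sampling error $n^{-1/2}$.

\paragraph{Reward estimation.} Let $\hat g$ minimize \eqref{eq:loss} over $\cG$, with $W$ in place of $h$. This estimator is label DP by post-processing. Write $\|g\|_n^2=\frac1n\sum_ig(x_i)^2$.

\begin{corollary}\label{cor:est}
Always $\ell(\hat g)\le\min_\cG\ell+\err$. Suppose the labels follow the BTL model with $g^*\in\cG$, and $|g|\le A$ for all $g\in\cG$. With $\kappa=1/(2+e^A+e^{-A})$,
\[
\|\hat g-g^*\|_n^2\le\sup_{g\in\cG}\Big\{\frac2{\kappa n}\sum_i(y_i-\E y_i)(g-g^*)(x_i)-\|g-g^*\|_n^2\Big\}+\frac{4\err}\kappa.
\]
\end{corollary}

The supremum is the usual bound for non-private maximum likelihood. The last term is controlled by Theorems~\ref{thm:pure} and~\ref{thm:eff}. For linear rewards the supremum has mean at most $d/(\kappa^2n)$. Up to logarithms, we then recover the dependence on $d,n,\epsilon$ of the central semi-norm bound of \cite{CZN}, now with $\delta=0$. See Appendix~\ref{app:est} for the proof.

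\paragraph{Other feedback models.} For Thurstone comparisons or Plackett-Luce rankings, apply Remark~\ref{rem:classical} with the possible records as the universe and the loss functions as the queries. Labelers who answer many comparisons can also be protected. If each of $n$ labelers supplies $q$ records, then $h/q$ has $\ell_1$-norm at most $n$, and changes by at most $2$ when one labeler is replaced. Both upper bounds apply to it.

\section{Concluding Remarks}

One quantity, the fat-shattering dimension of the convex hull, determines the accuracy of private release in both models. The optimality statements concern evaluating all models at once, in the worst case over datasets. Estimating one model, or working with a favorable fixed design, can be easier, and we do not claim that Corollary~\ref{cor:est} is optimal for each class. The logarithmic factors and running time of Algorithm~\ref{alg:eff} are too large for practical use. Reducing them, and obtaining pure DP in polynomial time, are natural next questions.

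\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Query release.} The link between privacy and hereditary discrepancy is due to \cite{MN}. Hereditary discrepancy in general norms, without a limit on the number of points, is approximated in \cite{DNTT}. Pure DP under mean squared error is treated in \cite{HT,NTZ,Nik23}, and oracle-efficient release in \cite{NRW}. For finite families, Theorem~\ref{thm:pure} gives, up to logarithms, the square-root rate under pure DP asked for in \cite{NU}. We claim no priority for that special case.

\paragraph{Techniques.} Algorithm~\ref{alg:pure} uses the exponential mechanism \cite{MT} over small datasets, as in \cite{BLR}. Scoring a candidate by the number of records that must change is the idea behind inverse sensitivity and the reduction from privacy to robustness \cite{AD,HKMN}. Iterating on what remains resembles partial coloring in discrepancy theory. The identity behind Lemma~\ref{lem:avg} is familiar from perturbed optimizers and Steiner points \cite{Ber,Sel}. The local counting lower bound goes back to \cite{BNO}. What we add is the recursion on residual mass, its control through Lemma~\ref{lem:key}, and its implementation by halving the pool.

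\section{Additional Details on Sections~\ref{sec:local} and~\ref{sec:lower}}

We use two results of Mendelson and Vershynin \cite[Theorems 1 and 3]{MV}. The second is a quantitative form of Elton's theorem.

\begin{theorem}[\cite{MV}]\label{thm:MV}
There are absolute constants $c_1\in(0,1)$ and $C_1$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $\cG$ be bounded by $1$, let $\mu$ be a probability measure, and let $0<t<1$. Every $t$-separated subset of $\cG$ in $L_2(\mu)$ has size at most $(2/t)^{C_1\fat_{c_1t}}$.
\item[(b)] Let $z_1,\dots,z_m$ lie in the unit ball of a normed space, with $\E\|\sum_l\omega_lz_l\|\ge\eta m$ for some $\eta>0$. Then there is $I\subseteq[m]$ with $|I|\ge c_1\eta^2m$ such that $\|\sum_{l\in I}a_lz_l\|\ge c_1\eta\sum_{l\in I}|a_l|$ for all real $a_l$.
\end{enumerate}
\end{theorem}

Part (a) is stated there with the shattering dimension of $\cG$ itself, which is at most that of its symmetric convex hull. Part (b) is stated with Gaussian averages, which are at least $\sqrt{2/\pi}$ times the averages over signs.

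\begin{claim}[Decoding]\label{clm:dec}
Suppose $S$ is $\beta$-shattered, and $h$ lies in a known finite set $\mathcal H$ of vectors that agree outside $S$. Any answers $\hat a$ can be post-processed into $\hat h\in\mathcal H$ with $\err\ge\frac\beta{2n}\|\hat h-h\|_1$.
\end{claim}
\begin{proof}
Choose $\hat h\in\mathcal H$ to minimize $\sup_g|\hat a(g)-\ip g{\hat h}/n|$. The minimum is at most $\err$. Hence $\beta\|\hat h-h\|_1\le\gn{\hat h-h}\le2n\err$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Rescale so that $\Delta(1)=1$, and put $m=\epsilon^2n$. Then $\Gamma\ge m^{-1/2}\ge n^{-1/2}$.

\textbf{Upper bound.} Let $t_0=2\Gamma/c_1$. If $t_0\ge1/2$, answering zero suffices. Otherwise, take a maximal $t_0$-separated set $\cG_0\subseteq\cG$ for $\|\cdot\|_n$, and let $\pi(g)\in\cG_0$ be nearest to $g$. Each labeler reports $\tilde y_i=y_i$ with probability $e^\epsilon/(1+e^\epsilon)$, and $-y_i$ otherwise. The variables $\hat y_i=\tilde y_i/\tanh(\epsilon/2)$ are independent, have means $y_i$, and are bounded by $3/\epsilon$.

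Answer $\frac1n\sum_i\hat y_i\pi(g)(x_i)$. The bias is at most $t_0$. For $\beta>\Gamma$, the definition of $\Gamma$ gives $\fat_\beta\le m\Gamma^2/\beta^2$. By Theorem~\ref{thm:MV}(a), the metric entropy of $\cG_0$ satisfies $H(t)\le Cm\Gamma^2t^{-2}\log n$ for $t_0\le t\le2$. For $t<t_0$, the bound at $t_0$ applies, since it bounds $\log|\cG_0|$. Dudley's inequality gives
\[
\E\err\le t_0+\frac C{\sqrt m}\Big(1+\int_0^2\sqrt{H(t)}\,dt\Big)\le C\Gamma\log^{3/2}n.
\]

\textbf{Lower bound.} Fix $\beta$ with $\fat_\beta\ge1$, and a $\beta$-shattered set $S$ of size $k=\min\{\lfloor m\rfloor,\fat_\beta\}$. Give each $x\in S$ a block of $q=\lfloor n/k\rfloor\ge n/(2k)$ records, and fix all other records. The blocks will have independent labels, so messages from other blocks carry no information about a given block. We choose a prior under which every estimate $\hat Y$ of a block's label sum $Y$ satisfies
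\begin{equation}\label{eq:block}
\E|\hat Y-Y|\ge c\sqrt q/\epsilon.
\end{equation}

If $\epsilon\ge1/32$, use uniform labels. Given the messages, the labels are independent and take each value with probability at least $1/(1+e)$. Let $Y'$ be a conditionally independent copy of $Y$, and let $Z=Y-Y'$. Conditionally, $\E Z^2\ge cq$ and $\E Z^4\le Cq^2$. H\"older's inequality gives $\E|Z|\ge c\sqrt q$. Since $\E|\hat Y-Y|\ge\frac12\E|Z|$, this proves \eqref{eq:block}.

If $\epsilon<1/32$, draw a hidden sign $\omega$, and then independent labels with mean $p\omega$. Here $p=1/(8\epsilon\sqrt q)<1$. By \cite[Theorem 1]{DJW}, an $(\epsilon,0)$-DP randomizer maps laws at total variation distance $p$ to laws with KL divergence at most $4(e^\epsilon-1)^2p^2$. The two laws of the block's messages therefore have divergence at most $16\epsilon^2p^2q=1/4$, and total variation distance at most $1/2$. Thus $\E|\hat Y-qp\omega|\ge qp/2=\sqrt q/(16\epsilon)$. Subtracting $\E|Y-qp\omega|\le\sqrt q$ proves \eqref{eq:block}.

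Claim~\ref{clm:dec} now yields $\E\err\ge c\beta k\sqrt q/(\epsilon n)\ge c\beta\sqrt{k/m}$. Since $k\ge\frac12\min\{m,\fat_\beta\}$, taking the supremum over $\beta$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $\beta$ and a $\beta$-shattered set $S$ of size $k=\min\{\lfloor\epsilon n\rfloor,\fat_\beta\}$. Let $q=\lfloor1/\epsilon\rfloor$. For each $x\in S$, include $q$ copies of $(x,\omega_x)$. Fix the remaining $n-qk$ records. Claim~\ref{clm:dec} gives private estimates $\hat\omega_x$ with
\[
\err\ge\frac{\beta q}n\,\#\{x\in S:\hat\omega_x\ne\omega_x\}.
\]
Fix $x$ and the other signs. Let $p_\pm$ be the probability that $\hat\omega_x\ne\omega_x$ when $\omega_x=\pm1$. Changing $\omega_x$ changes $q$ labels. Since $q\epsilon\le1$ and $qe\delta\le1/2$, group privacy gives
\[
1-p_+\le ep_-+\tfrac12,\qquad1-p_-\le ep_++\tfrac12.
\]
Hence $(p_++p_-)/2\ge1/(2+2e)\ge1/8$, and $\E\err\ge\beta qk/(8n)$. Now use $q\ge1/(2\epsilon)$ and $k\ge\frac12\min\{\epsilon n,\fat_\beta\}$, and take the supremum over $\beta$.

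For unlabeled histograms, include $q$ copies of $x$ when $\omega_x=1$ and none otherwise. This halves the distances between histograms and changes nothing else. \qed

\section{Additional Details on Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Take $C_0=2/c_1^2$.

\textbf{Part (a).} The case $m=0$ is trivial. Otherwise, define the seminorm
\[
\|v\|_*=\min_{r\in\R^X}\Big\{\|r\|_1+\frac m\tau\gn{v-r}\Big\}.
\]
It is at most $\|v\|_1$ and at most $(m/\tau)\gn v$. If $\|v\|_1\le m$, a minimizing $r$ satisfies $(m/\tau)\gn{v-r}\le m$. That $r$ is then feasible in the definition of residual mass, so $\res_\tau(v)\le\|v\|_*$.

It therefore suffices to show that $\E\|\sum_l\omega_le_{x_l}\|_*<\eta m$. Suppose not. Apply Theorem~\ref{thm:MV}(b) in the quotient by the kernel of $\|\cdot\|_*$. We obtain $I$ with $|I|\ge c_1\eta^2m$ and
\[
\frac m\tau\Big\|\sum_{l\in I}a_le_{x_l}\Big\|_\cG\ge c_1\eta\sum_{l\in I}|a_l|\qquad\text{for all real }a_l.
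\]
In particular, the points $x_l$ with $l\in I$ are distinct. They form a $\beta$-shattered set for $\beta=c_1\eta\tau/m$. Since $|I|\le s$,
\[
\Delta(s)\ge\beta|I|\ge c_1^2\eta^3\tau\ge2\Delta(s).
\]
This contradicts $0<\Delta(s)<\infty$.

\textbf{Part (b).} By scaling and symmetry, assume $a=1$ and $v\ge0$. Since $s$ is an integer, the vertices of $\{v\in[0,1]^X:\sum_xv_x\le s\}$ are indicators of sets of size at most $s$. The function $v\mapsto\E\res_\tau(\omega\circ v)$ is convex, and part (a) bounds it at every vertex. \qed

\subsection{Proof of Theorem~\ref{thm:pure} and Corollary~\ref{cor:main}}\label{app:pure}

\textbf{Step 1: Privacy.} There are at most $J$ phases, and their number does not depend on the data. Given the earlier draws, each score changes by at most $2$ between neighbors. Each draw is therefore $(\epsilon/J,0)$-DP, and composition applies.

\textbf{Step 2: A good candidate exists.} We show that whenever $\|r\|_1\le R$, some $w\in\mathcal W(R,k)$ has $\res_\tau(r-w)\le R/4$.

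Draw independent vectors $z_l,z_l'$ for $l\le k$. Each equals $\sign(r_x)e_x$ with probability $|r_x|/R$, and equals $0$ with the remaining probability. Their common mean is $r/R$. Put $\tau_0=512C_0\Delta(k)$. Jensen's inequality, symmetrization, \eqref{eq:sub} and Lemma~\ref{lem:key}(a) with $\eta=1/8$ give
\[
\E\res_{2\tau_0}\Big(\frac kRr-\sum_lz_l\Big)
\le\E\res_{2\tau_0}\Big(\sum_l\omega_l(z_l'-z_l)\Big)
\le2\,\E\res_{\tau_0}\Big(\sum_l\omega_lz_l\Big)\le\frac k4.
\]
Choose an outcome attaining this bound and scale by $R/k$. Since $R/k\le2b$ and $k\le n/b$, the resulting tolerance $2\tau_0R/k$ is at most $\tau$.

\textbf{Step 3: The residual mass halves.} We claim that $\res_\lambda(h-W)\le R$ whenever the loop condition is tested. This holds initially. Suppose it holds with a witness $r$. By Step 2 and \eqref{eq:sub}, some candidate has $\res_{\lambda+\tau}(h-W-w)\le R/4$.

There are at most $(2N+1)^k$ candidates. With probability at least $1-\alpha/J$, the selected score therefore exceeds the smallest score by at most
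\[
\frac{4J}\epsilon\Big(k\log(2N+1)+\log\frac J\alpha\Big)\le\frac{kb}4\le\frac R4.
\]
This proves the claim for the next phase. A union bound covers all phases.

At termination $R<b$ and $\lambda\le J\tau$. By \eqref{eq:end},
\[
\gn{h-W}\le J\tau+b\Delta(1)\le CJb\,\Delta(\max\{1,n/b\}).
\]
Since $\max\{1,n/b\}\le\epsilon n$, Theorem~\ref{thm:pure} follows.

\textbf{Step 4: Expected error.} Take $\alpha=1/n$. Replace $W$ by a nearest point, in $\gn\cdot$, of the $\ell_1$-ball of radius $n$. This at most doubles the error, and ensures that $\err\le2\Delta(1)$ always. The failure event then contributes at most $2\Delta(1)/n\le2\Delta(\epsilon n)/(\epsilon n)$. Together with Theorem~\ref{thm:lower}, this proves Corollary~\ref{cor:main}. \qed

\subsection{Proof of Lemma~\ref{lem:avg} and Theorem~\ref{thm:eff}}\label{app:eff}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The function $M_F$ is convex and Lipschitz. At almost every $\xi$ it is differentiable, the maximizer $u(\xi)$ is unique, and $\nabla M_F(\xi)=\gamma u(\xi)$. Gaussian integration by parts gives $\bar u_F=\E u(\xi)\in V$.

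For any fixed $u_0\in V$, we have $F(u(\xi))\le F(u_0)+\gamma\ip\xi{u(\xi)-u_0}$. Taking expectations and applying Jensen's inequality gives the first bound. For the second, note that $|M_F-M_{F'}|\le\sup_V|F-F'|$ and that $\E|\ip a\xi|\le1$ for every unit vector $a$.
\end{proof}

We now prove the theorem. Call an iteration of the while loop a \emph{phase}, and an iteration of the inner loop a \emph{stage}. There are at most $\Lambda$ guesses, at most $\log_2n\le\Lambda$ phases per guess, and $\Lambda$ stages per phase. Vectors in $\R^U$ are extended by zero to $X$.

\textbf{Step 1: Privacy.} Condition on all the sets $U$ and matrices $\Xi$, whose law does not depend on the data. Given the earlier noisy vectors, $W$ is fixed. Between neighbors, $F$ changes by at most $2$ at every point, so each $M_l$ changes by at most $4$. Thus $\hat u$ changes in $\ell_2$-norm by at most
\[
\frac1{\gamma m}\cdot2\sqrt m\cdot4\sqrt m=\frac8\gamma.
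\]
Each $\gn{h-W_D}$ changes by at most $2\le8/\gamma$.

We use three facts from \cite{BS} about zero-concentrated DP (zCDP). Gaussian noise of variance $\nu^2$, added to a statistic of $\ell_2$-sensitivity $a$, gives $a^2/(2\nu^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. The algorithm makes at most $2\Lambda^3$ Gaussian releases, each with parameter at most $\rho/(2\Lambda^3)$. It is therefore $\rho$-zCDP, and hence $(\epsilon,\delta)$-DP.

\textbf{Step 2: The invariant.} Since $1\le\Delta(\epsilon n)\le n$, some guess satisfies $\Delta(\epsilon n)\le D\le2\Delta(\epsilon n)$. Fix it. We show that, with high probability, at the start of stage $t$ there is $u\in\R^U$ with
\begin{equation}\label{eq:inv}
\|u\|_1\le(1+t\eta)R,\qquad\res_\lambda(h-W-u)\le4t\eta R.
\end{equation}
Here $t=\Lambda$ denotes the end of the phase. For $t=0$, \eqref{eq:inv} is equivalent to $\res_\lambda(h-W)\le R$, which holds in the first phase.

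Condition on the past and assume \eqref{eq:inv} at stage $t<\Lambda$. Write $\bar u=\bar u_F$. We have $\E\max_{u\in V}\ip\xi u\le2R\sqrt{2\log(2N)}\le3R\sqrt\Lambda$. Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:bar}
\|\bar u\|_1\le(1+t\eta)R,\qquad\res_\lambda(h-W-\bar u)\le(4t+1)\eta R.
\end{equation}

\textbf{Step 3: Releasing the large weights.} The standard bound for Gaussian matrices gives
\[
\mathbb P[\|\Xi\|_{\rm op}>2\sqrt m]\le e^{-(\sqrt m-\sqrt N)^2/2}\le e^{-4\Lambda}.
\]
Since $F\ge0$ and $\min_VF\le n$, we have $|M_F(\xi)|\le n(1+\|\xi\|_2)$. Hence $\E\|\xi M_F(\xi)\|_2^2\le8N^2n^2$. By Chebyshev's inequality, $\frac1{\gamma m}\sum_l\xi_lM_F(\xi_l)$ is within $1/\gamma$ of $\bar u$ in $\ell_2$, except with probability $e^{-4\Lambda}$.

When $\|\Xi\|_{\rm op}\le2\sqrt m$, the errors in the $M_l$ add at most $2/\gamma$ to this distance. The privacy noise has $\ell_\infty$-norm at most $3\sqrt\Lambda\nu$, except with probability $2Ne^{-4\Lambda}$. As $3/\gamma\le\nu$, outside these events $\|\tilde u-\bar u\|_\infty\le b$.

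Put $v=\bar u-w$. If $|\tilde u_x|\le b$, then $v_x=\bar u_x$ and $|v_x|\le2b$. If $\tilde u_x>b$, then $0<w_x\le\bar u_x\le w_x+2b$. The case $\tilde u_x<-b$ is symmetric. Thus $|v_x|\le\min\{|\bar u_x|,2b\}$, and
\[
\|v\|_\infty\le2b,\qquad\|v\|_1\le(1+t\eta)R\le2R,\qquad\|v\|_2^2\le4bR.
\]

\textbf{Step 4: Halving the active set.} Let $\omega_x=1$ if $x$ is kept and $\omega_x=-1$ otherwise. These signs are independent of $v$. The vector $u'=v+\omega\circ v$ is supported on the new active set, and $\E\|u'\|_1=\|v\|_1$.

Apply Lemma~\ref{lem:key}(b) with $\eta/2$ in place of $\eta$, with $a=2b$, and with $s=\lceil R/b\rceil$. Since $s\le2R/b\le\epsilon n$, we have $\Delta(s)\le D$. The lemma gives $\E\res_\tau(\omega\circ v)\le\eta bs\le2\eta R$.

Flipping $\omega_x$ changes each of $\|u'\|_1$ and $\res_\tau(\omega\circ v)$ by at most $2|v_x|$. By McDiarmid's inequality, each exceeds its mean by more than $\eta R$ with probability at most $\exp(-\eta^2R/(8b))\le e^{-4\Lambda}$. Outside these two events, $\|u'\|_1\le(1+(t+1)\eta)R$. Moreover, by \eqref{eq:sub} and \eqref{eq:bar},
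\[
\res_{\lambda+\tau}(h-W-w-u')=\res_{\lambda+\tau}\big((h-W-\bar u)-\omega\circ v\big)\le(4t+1)\eta R+3\eta R.
\]
This is \eqref{eq:inv} for $t+1$.

\textbf{Step 5: The final error.} At the end of a phase, $U$ is empty except with probability $N2^{-\Lambda}\le\alpha/(8n)$. If it is empty, \eqref{eq:inv} says that $\res_\lambda(h-W)\le4\Lambda\eta R=R/2$. This starts the induction for the next phase.

The total failure probability so far is at most $6N\Lambda^2e^{-4\Lambda}+\alpha/8\le\alpha/2$. At termination, \eqref{eq:end} and $b=768\Lambda^{7/2}/\sqrt\rho$ give
\[
\gn{h-W_D}\le(\Lambda^2+1)\tau+\frac{32\Lambda b}{\eta^2}\le\frac{C\Lambda^{17/2}\Delta(\epsilon n)}{\sqrt\rho}.
\]
Except with probability $2\Lambda e^{-8\Lambda}\le\alpha/2$, the noisy scores of all guesses are within $b$ of their means. The final selection then loses at most $2b$. Dividing by $n$ proves the error bound.

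\textbf{Step 6: Running time.} The value $M_F(\xi)$ is the optimum of the convex program
\[
\max\big\{\gamma\ip\xi u-\|r\|_1:\ u\in V,\ \gn{h-W-u-r}\le\lambda,\ \|r\|_1\le\|h-W\|_1+2n\big\}.
\]
The last constraint does not change the optimum. The feasible set is bounded and contains the $\ell_1$-ball of radius $1$ around $(0,h-W)$. Two oracle calls evaluate $\gn\cdot$ and supply a separating hyperplane.

The ellipsoid method \cite{GLS} thus finds the optimum to within $1$, in time polynomial in $N$ and $\log(n+\|W\|_1+\|\xi\|_2)$. Each stage multiplies $n+\|W\|_1$ by at most a polynomial in $N,m,\nu$ and the magnitudes of its Gaussian draws. Hence every fixed moment of this logarithm is polynomially bounded, for every guess. There are at most $m\Lambda^3$ programs, and $m=\mathrm{poly}(N,n,1/\alpha)$. \qed

\subsection{Proof of Corollary~\ref{cor:est}}\label{app:est}

By \eqref{eq:loss}, replacing $h$ by $W$ changes the loss of every $g$ by at most $\err/2$. This proves the first claim.

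The function $\psi(t)=\log(2\cosh(t/2))$ satisfies $\psi''\ge\kappa$ on $[-A,A]$, and $\E y_i=2\psi'(g^*(x_i))$. Therefore
\[
\frac\kappa2\|\hat g-g^*\|_n^2-\frac1{2n}\sum_i(y_i-\E y_i)(\hat g-g^*)(x_i)\le\ell(\hat g)-\ell(g^*)\le\err.
\]
Multiplying by $4/\kappa$ and rearranging gives the second claim. \qed

\end{document}
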